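# A SHORT PROOF OF THE FORGETTING AND GENERALIZATION FORMULAS FOR MEMORY BUFFER BASED CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continual learning (CL) with a memory buffer fits each new task together with samples of earlier ones. The main theorem of *Towards Understanding Memory Buffer Based Continual Learning* gives formulas for the expected forgetting and generalization error of this method in overparameterized linear models. **That theorem is false as printed.** In a five-dimensional example it gives forgetting $1/5$, while the true value is $3/10$. It omits an interference term that is known from other analyses of rehearsal. In this paper, we restore the term and give a short proof of the exact formulas, for both reservoir and full rehearsal buffers and over the whole original parameter range. Rotational symmetry reduces a training round to one matrix with unit row sums and equal off-diagonal entries. A single chi-square ratio then determines this matrix. The proof needs no block matrix inversion, no Wishart distribution, and no separate evaluation of cross terms between tasks.

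## 1 INTRODUCTION

A continual learner meets its tasks one after another, and fitting a new task can damage what it learned before (McCloskey & Cohen, 1989). A common remedy is to rehearse samples of old tasks from a memory buffer. For linear regression with Gaussian features, the effect of this remedy can be computed exactly.

Anonymous (n.d.), called *the source paper* below, undertakes this computation for a reservoir sampling-based buffer in its Theorem 1 and for full rehearsal in its Theorem 2. There are two obstacles. (i) Samples in one training set are labeled by different ground truths, and the inverse Gram matrix couples every pair of them. (ii) The composition of the buffer changes over time and may be random. The source paper meets the first obstacle with two lemmas that are incorrect. Deng et al. (2025) retain the coupling and evaluate it by dividing the data into task blocks.

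Our observation is that the computation becomes easier when samples are not grouped by task. If each sample is allowed its own ground truth, all samples play the same role, and the coupling is described by one number. The identity $K^{-1}K=I$ for the Gram matrix $K$ lets us read this number from a diagonal entry. The second obstacle then reduces to counting pairs of samples.

**Table 1:** Three derivations for the same training rule.

| Derivation | Treatment of the coupling | Buffer | Interference term |
|---|---|---|---|
| Source paper | Five lemmas on rank-one projectors | Reservoir or full rehearsal | Missing |
| Deng et al. (2025) | Block matrix computations | Fixed size, divided exactly equally | Present |
| This paper | Symmetry and one chi-square ratio | Any composition | Present |

The contributions are as follows.

- We give an elementary proof of an exact identity for one training round (Lemma 1).
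- We deduce the corrected versions of both theorems of the source paper. They hold for all ground truths, all numbers of tasks and all admissible buffer sizes, including those that do not divide evenly among tasks.
- We give a direct counterexample to the printed theorems and locate the error in their proof.

## 2 RELATED WORK

**Memory buffer-based CL.** Reservoir sampling is a standard way to fill a replay buffer (Riemer et al., 2018; Buzzega et al., 2020). For Gaussian linear models, Banayeeanzade et al. (2025) compute the exact error of the minimum-norm interpolator of pooled tasks and study the replay of stored samples. Their multi-task formula already contains the interference term. Its noiseless case is our Lemma 1 with zero initialization, averaged over tasks. He et al. (2026) study the effect of buffer size; their closed forms differ from ours and are not used here.

**Theoretical analysis of CL.** Evron et al. (2022) analyze continual linear regression as a sequence of projections. Lin et al. (2023) obtain exact formulas without memory. Like the source paper, we follow their plan of splitting the error orthogonally and solving a scalar recursion. Our other ingredients are also classical. Invariance arguments for Wishart-type moments appear, for example, in Cook & Forzani (2011). The entrywise product of $K$ and $K^{-1}$ is the relative gain array of Bristol (1966), whose unit row sums are well known. The expression of a diagonal entry of $K^{-1}$ as an inverse squared distance is standard in regression.

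The closest work is Deng et al. (2025). Their Theorem 5.1 treats the same training rule with fresh memory samples, allows label noise, and assumes that the buffer divides exactly among old tasks. We therefore claim no priority for the corrected formulas in that case. Our contribution is the proof, which differs in three ways: (1) it never partitions the data into blocks; (2) it obtains all cross terms from a row sum; (3) it does not depend on the composition of the buffer, so one argument covers uneven allocation and full rehearsal.

## 3 PRELIMINARY

### 3.1 Problem setup

Fix integers $T\ge2$ and $s\ge1$, and ground truths $w_1^*,\dots,w_T^*\in\mathbb R^d$. Write
$$D_{ij}:=\|w_i^*-w_j^*\|^2 .$$
A sample of task $j$ is a pair $(x,x^\top w_j^*)$ with $x\sim\mathcal N(0,I_d)$. Round $t$ uses $s$ samples of task $t$ and a buffer $\mathcal M_t$ of samples of earlier tasks, where $\mathcal M_1$ is empty. The resulting training set $\hat{\mathcal D}_t$ has a deterministic size $n_t$. It contains $n_{t,j}$ samples of task $j$, and these counts may be random.

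**Assumption 1.** *The feature vectors of all rounds are mutually independent, and are independent of the assignment of tasks to buffer slots.*

This is the model in which the source paper computes. Its Assumption 2 gives independence within a round, and its Equation (31) uses independence from the preceding iterate. Deng et al. (2025) make the assumption of fresh samples explicit. One could instead let the buffer reuse the actual feature vectors of earlier rounds. Our counterexample applies under both readings, and Appendix D gives the exact recursion for the second.

### 3.2 Memory buffer

#### 3.2.1 Reservoir sampling-based memory buffer

The buffer has size $M\ge 0$, denoted $M_{max}$ in the source paper. For $t\ge2$, write
$$M=(t-1)m+\bar m,\qquad 0\le\bar m<t-1,$$
where the integers $m$ and $\bar m$ depend on $t$. Each earlier task receives $m$ slots. A uniformly random set of $\bar m$ distinct earlier tasks receives one further slot each.

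#### 3.2.2 Full rehearsal memory buffer

Each earlier task receives $s$ slots. Thus $n_{t,j}=s$ for $j\le t$, and $n_t=ts$.

### 3.3 Training setting

Let $\hat X_t\in\mathbb R^{d\times n_t}$ and $\hat y_t\in\mathbb R^{n_t}$ hold the features and labels of $\hat{\mathcal D}_t$. Starting from $w_0=0$, each round moves to the nearest vector that fits these data:
$$w_t=w_{t-1}+\hat X_t(\hat X_t^\top\hat X_t)^{-1}(\hat y_t-\hat X_t^\top w_{t-1}).\tag{1}$$
The inverse exists almost surely when $d\ge n_t$.

## 4 THEORETICAL RESULTS ON FORGETTING AND GENERALIZATION

Forgetting and overall generalization error are
$$F_T=\frac1{T-1}\sum_{i=1}^{T-1}\big(\|w_T-w_i^*\|^2-\|w_i-w_i^*\|^2\big),\qquad G_T=\frac1T\sum_{i=1}^T\|w_T-w_i^*\|^2 .$$
Their expectations follow from one identity for a single round.

**Lemma 1.** *Let $n\ge1$ and $d\ge n+2$, and let $X=[x_1,\dots,x_n]$ have independent $\mathcal N(0,I_d)$ columns. Fix $w,z,v_1,\dots,v_n\in\mathbb R^d$. Put $y_a=x_a^\top v_a$, $K=X^\top X$, and $w^+=w+XK^{-1}(y-X^\top w)$. Then*
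$$\mathbb E\|w^+-z\|^2=\Big(1-\frac nd\Big)\|w-z\|^2+\frac1d\sum_{a}\|v_a-z\|^2+\frac{\sum_{a<b}\|v_a-v_b\|^2}{d(d-n-1)}.\tag{2}$$

The complete proof is in Appendix A.1. We call the last term of (2) the *interference term*. It measures disagreement within the training set and does not depend on the target $z$.

### 4.1 Reservoir sampling-based memory buffer

Let $r:=1-\frac sd$ and $u:=1-\frac{s+M}d$. For $j\le t$, define
$$\alpha_{t,j}:=\frac{u^{t-j}s}{d}+\sum_{k=j+1}^t\frac{u^{t-k}M}{(k-1)d}.\tag{3}$$
The accumulated interference is
$$\Delta_t:=\sum_{k=2}^t\frac{u^{t-k}}{d(d-s-M-1)}\Big[\frac{sM}{k-1}\sum_{j<k}D_{jk}+\kappa_k\sum_{i<j<k}D_{ij}\Big].\tag{4}$$
Here $\kappa_2:=0$. For $k\ge3$, with $m,\bar m$ the quotient and remainder of round $k$,
$$\kappa_k:=m^2+\frac{2m\bar m}{k-1}+\frac{\bar m(\bar m-1)}{(k-1)(k-2)} .$$

**Theorem 1.** *For the reservoir sampling-based buffer with $d\ge s+M+2$,*
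$$\mathbb E[F_T]=\frac1{T-1}\sum_{i=1}^{T-1}\Big\{(u^{T-1}-u^{i-1})r\|w_i^*\|^2+\sum_{j=i+1}^T(\alpha_{T,i}+\alpha_{T,j}-\alpha_{j,i})D_{ij}+\Delta_T-\Delta_i\Big\},\tag{5}$$
$$\mathbb E[G_T]=\frac1T\sum_{i=1}^T\Big\{u^{T-1}r\|w_i^*\|^2+\sum_{j=1}^T\alpha_{T,j}D_{ij}\Big\}+\Delta_T.\tag{6}$$

*Proof Sketch.* Lemma 1 with $z=w_i^*$ is a scalar recursion for $\mathbb E\|w_t-w_i^*\|^2$. We solve it in Appendix A.2 and insert the reservoir counts in Appendix B.1. □

**Remark 1 (Comparison with the printed theorem).** Deleting every $\Delta$ from (5) and (6) gives Equations (11) and (12) of the source paper, after restoring a missing square on one norm in its (12). Indeed, for $j<T$, the coefficients $\alpha_{T,i}+\alpha_{T,j}-\alpha_{j,i}$ and $\alpha_{T,j}$ are its Terms $F_2^2$ and $G_2^2$. For $j=T$, both equal $s/d$. Appendix B.2 shows directly that the $\Delta$ terms cannot be deleted.

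**Remark 2 (What remains of the printed theorem).** If $M=0$ or all ground truths coincide, every $\Delta_t$ vanishes and both printed formulas hold. Otherwise the summand $k=T$ makes $\Delta_T$ positive, so the printed generalization error is strictly too small. For fixed $s,M,T$ and bounded $D_{ij}$, the discrepancy is $O(d^{-2})$. It need not vanish when the sample size grows with $d$: for $s=M=d/3$, we have $\Delta_2=\frac{d}{3(d-3)}D_{12}$.

**Remark 3 (Two tasks).** Equation (5) gives
$$\mathbb E[F_2]=-\frac{r(s+M)}d\|w_1^*\|^2+\frac sd\Big(1+\frac M{d-s-M-1}\Big)D_{12}.$$
A nonempty buffer therefore forgets less than no buffer exactly when $sD_{12}<r(d-s-M-1)\|w_1^*\|^2$. In particular, memory does not always reduce two-task forgetting, contrary to Remark 2 of the source paper.

### 4.2 Full rehearsal memory buffer

Let $f(l):=1-\frac{ls}d$, and take empty products to be $1$. Define
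$$\beta_{t,j}:=\frac sd\sum_{k=j}^t\prod_{l=k+1}^tf(l),\qquad \Gamma_t:=\sum_{k=2}^t\Big(\prod_{l=k+1}^tf(l)\Big)\frac{s^2\sum_{i<j\le k}D_{ij}}{d(d-ks-1)}.$$

**Theorem 2.** *For the full rehearsal buffer with $d\ge Ts+2$,*
$$\mathbb E[F_T]=\frac1{T-1}\sum_{i=1}^{T-1}\Big\{\Big[\prod_{l=1}^Tf(l)-\prod_{l=1}^if(l)\Big]\|w_i^*\|^2+\sum_{j=i+1}^T(\beta_{T,i}+\beta_{T,j}-\beta_{j,i})D_{ij}+\Gamma_T-\Gamma_i\Big\},\tag{7}$$
$$\mathbb E[G_T]=\frac1T\sum_{i=1}^T\Big\{\Big[\prod_{l=1}^Tf(l)\Big]\|w_i^*\|^2+\sum_{j=1}^T\beta_{T,j}D_{ij}\Big\}+\Gamma_T.\tag{8}$$

*Proof Sketch.* The same recursion applies with $n_{t,j}=s$; see Appendix C. □

**Remark 4.** Deleting every $\Gamma$ gives Equations (18) and (19) of the source paper. Its hypothesis $d>s+M_{max}+2$ implies ours in both theorems, since full rehearsal requires $M_{max}\ge(T-1)s$.

## 5 CONCLUSION

We derived the exact forgetting and generalization error for both buffers from two symmetries and one chi-square moment. The resulting formulas are those of the source paper with the interference term restored.

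**Limitation:** We prove the corrected theorems, since the printed ones are false. Like the source paper, we treat only noiseless linear models with isotropic Gaussian features. Our comparison with Deng et al. (2025) and Banayeeanzade et al. (2025) rests on the statements and proof descriptions in their main texts.

## REFERENCES

Anonymous. Towards understanding memory buffer based continual learning. Manuscript under double-blind review, n.d.

A. Banayeeanzade, M. Soltanolkotabi, and M. Rostami. Theoretical insights into overparameterized models in multi-task and replay-based continual learning. *Transactions on Machine Learning Research*, 2025. arXiv:2408.16939.

E. H. Bristol. On a new measure of interaction for multivariable process control. *IEEE Transactions on Automatic Control*, 11:133–134, 1966.

P. Buzzega, M. Boschini, A. Porrello, D. Abati, and S. Calderara. Dark experience for general continual learning: a strong, simple baseline. In *NeurIPS*, 2020.

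R. D. Cook and L. Forzani. On the mean and variance of the generalized inverse of a singular Wishart matrix. *Electronic Journal of Statistics*, 5:146–158, 2011.

J. Deng, Q. Wu, P. Ju, S. Lin, Y. Liang, and N. Shroff. Unlocking the power of rehearsal in continual learning: A theoretical perspective. In *ICML*, PMLR 267:13277–13326, 2025. arXiv:2506.00205.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? In *COLT*, 2022.

J. He, L. Bai, and X. Yang. Understanding the role of rehearsal scale in continual learning under varying model capacities. arXiv:2602.20791, 2026.

S. Lin, P. Ju, Y. Liang, and N. Shroff. Theory on forgetting and generalization of continual learning. In *ICML*, 2023. arXiv:2302.05836.

M. McCloskey and N. J. Cohen. Catastrophic interference in connectionist networks: The sequential learning problem. *Psychology of Learning and Motivation*, 24:109–165, 1989.

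M. Riemer, I. Cases, R. Ajemian, M. Liu, I. Rish, Y. Tu, and G. Tesauro. Learning to learn without forgetting by maximizing transfer and minimizing interference. arXiv:1810.11910, 2018.

## A USEFUL LEMMAS

The only moment formulas we use are $\mathbb E[\chi_k^2]=k$ and, for $k\ge3$, $\mathbb E[1/\chi_k^2]=1/(k-2)$.

### A.1 Proof of Lemma 1

Subtracting $z$ from $w$ and from every $v_a$ subtracts $z$ from $w^+$, so we may take $z=0$. Let $P=XK^{-1}X^\top$ be the orthogonal projector onto the column space of $X$. The two summands in $w^+=(I-P)w+XK^{-1}y$ are orthogonal, and the second has squared norm $y^\top K^{-1}y$. Hence
$$\|w^+\|^2=w^\top[I-P]\,w+\sum_{a,b}v_a^\top\big[(K^{-1})_{ab}\,x_ax_b^\top\big]v_b.\tag{9}$$

**(1) Rotate the features.** For orthogonal $O$, the map $X\mapsto OX$ preserves the law of $X$, leaves $K$ unchanged, and conjugates each bracketed matrix by $O$. The mean of each such matrix thus commutes with every $O$, so it equals its trace times $I/d$. Therefore
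$$\mathbb E\|w^+\|^2=\Big(1-\frac nd\Big)\|w\|^2+\frac1d\sum_{a,b}h_{ab}\langle v_a,v_b\rangle,\qquad h_{ab}:=\mathbb E\big[(K^{-1})_{ab}K_{ba}\big].\tag{10}$$

**(2) Permute the features.** The columns of $X$ are exchangeable, so all $h_{ab}$ with $a\ne b$ have a common value $-c$. Since $K^{-1}K=I$, each row of $(h_{ab})$ sums to $1$. Thus $h_{aa}=1+(n-1)c$, and
$$\sum_{a,b}h_{ab}\langle v_a,v_b\rangle=\sum_a\|v_a\|^2+c\sum_{a<b}\|v_a-v_b\|^2.\tag{11}$$

**(3) Compute one entry.** Write $x_1=p+q$, with $p$ in the span of $x_2,\dots,x_n$ and $q$ orthogonal to that span. Both $q/\|q\|^2$ and $XK^{-1}e_1$ lie in the column space of $X$ and are sent by $X^\top$ to the first basis vector $e_1$. They are therefore equal, and taking squared norms gives $(K^{-1})_{11}=1/\|q\|^2$. Given $x_2,\dots,x_n$, the variables $\|p\|^2\sim\chi^2_{n-1}$ and $\|q\|^2\sim\chi^2_{d-n+1}$ are independent. Hence
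$$h_{11}=\mathbb E\,\frac{\|p\|^2+\|q\|^2}{\|q\|^2}=1+\frac{n-1}{d-n-1}.$$
So $c=1/(d-n-1)$ when $n\ge2$, while for $n=1$ the last sum in (11) is empty. Substituting (11) into (10) gives (2).

All the means used above exist. Indeed, positive definiteness of $K^{-1}$ gives
$$2\,|(K^{-1})_{ab}|\,\|x_a\|\|x_b\|\le(K^{-1})_{aa}K_{aa}+(K^{-1})_{bb}K_{bb},$$
and the direct computation of $h_{11}$ shows that the right side has finite mean. □

### A.2 From one round to all rounds

For any buffer composition, define
$$\pi_{k,t}:=\prod_{l=k+1}^t\Big(1-\frac{n_l}d\Big),\qquad A_{t,j}:=\sum_{k=j}^t\pi_{k,t}\frac{\mathbb E[n_{k,j}]}d,$$
$$\delta_k:=\frac{\sum_{i<j\le k}\mathbb E[n_{k,i}n_{k,j}]D_{ij}}{d(d-n_k-1)},\qquad B_t:=\sum_{k=2}^t\pi_{k,t}\delta_k .$$

**Lemma 2.** *Under Assumption 1, if $d\ge n_t+2$ for all $t\le T$, then*
$$\mathbb E[F_T]=\frac1{T-1}\sum_{i=1}^{T-1}\Big\{(\pi_{0,T}-\pi_{0,i})\|w_i^*\|^2+\sum_{j=i+1}^T(A_{T,i}+A_{T,j}-A_{j,i})D_{ij}+B_T-B_i\Big\},$$
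$$\mathbb E[G_T]=\frac1T\sum_{i=1}^T\Big\{\pi_{0,T}\|w_i^*\|^2+\sum_{j=1}^TA_{T,j}D_{ij}\Big\}+B_T .$$

*Proof.* Put $L_{t,i}:=\mathbb E\|w_t-w_i^*\|^2$. Condition on $w_{t-1}$ and on the task assignment of round $t$, and apply Lemma 1 with $z=w_i^*$. For two distinct tasks $j$ and $k$, exactly $n_{t,j}n_{t,k}$ pairs of samples contribute $D_{jk}$ to the interference term. Taking expectations gives
$$L_{t,i}=\Big(1-\frac{n_t}d\Big)L_{t-1,i}+\sum_{j\le t}\frac{\mathbb E[n_{t,j}]}dD_{ij}+\delta_t .$$
Since $L_{0,i}=\|w_i^*\|^2$ and $\delta_1=0$, iteration yields
$$L_{t,i}=\pi_{0,t}\|w_i^*\|^2+\sum_{j\le t}A_{t,j}D_{ij}+B_t .$$
Averaging $L_{T,i}$ over $i$ gives $\mathbb E[G_T]$.

For forgetting, write $(T-1)\mathbb E[F_T]=\sum_{i=1}^T(L_{T,i}-L_{i,i})$, where the added summand $i=T$ is zero. Keep the $\pi$ and $B$ terms as they are. In the remaining terms, $D_{ij}$ with $i<j$ receives $A_{T,j}$ from $L_{T,i}$, $A_{T,i}$ from $L_{T,j}$, and $-A_{j,i}$ from $-L_{j,j}$. □

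## B RESERVOIR SAMPLING-BASED MEMORY BUFFER

### B.1 Proof of Theorem 1

Here $n_1=s$ and $n_k=s+M$ for $k\ge2$. Thus $\pi_{0,t}=ru^{t-1}$, and $\pi_{k,t}=u^{t-k}$ for $1\le k\le t$.

In round $k$ we have $n_{k,k}=s$. A given old task receives an extra slot with probability $\frac{\bar m}{k-1}$. Two given old tasks both do so with probability $\frac{\bar m(\bar m-1)}{(k-1)(k-2)}$. Consequently,
$$\mathbb E[n_{k,j}]=\frac M{k-1},\quad \mathbb E[n_{k,j}n_{k,k}]=\frac{sM}{k-1}\quad(j<k),\qquad \mathbb E[n_{k,i}n_{k,j}]=\kappa_k\quad(i<j<k).$$
Hence $A_{t,j}=\alpha_{t,j}$ and $B_t=\Delta_t$, and Lemma 2 gives (5) and (6). □

### B.2 A counterexample to the printed theorems

Take $T=2$, $s=M=1$, $d=5$, $w_1^*=0$ and $\|w_2^*\|=1$. The two buffer types coincide here, and the hypotheses of both printed theorems hold. Both predict $\mathbb E[F_2]=s/d=1/5$.

We have $w_1=0$, so it does not matter whether the buffered feature $x'$ is fresh or reused. Let $x$ be the feature of task 2, and let $q$ be its component orthogonal to $x'$. Then
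$$w_2=\frac{(x^\top w_2^*)\,q}{\|q\|^2},\qquad F_2=\|w_2\|^2=\frac{(x^\top w_2^*)^2}{\|q\|^2}.$$
By rotational invariance, the mean of $F_2$ is the same for every unit vector $w_2^*$. Averaging over an orthonormal basis gives
$$\mathbb E[F_2]=\frac15\,\mathbb E\frac{\|x\|^2}{\|q\|^2}=\frac15\Big(1+\mathbb E[\chi_1^2]\,\mathbb E[1/\chi_4^2]\Big)=\frac3{10}\ne\frac15 .$$

The error lies in Lemmas 5 and 7 of the source paper, which concern the matrices $P^a=XK^{-1}e_ax_a^\top$. Step (1) of Appendix A.1 shows that
$$\mathbb E\langle P^av,P^bv'\rangle=\frac{h_{ab}}d\langle v,v'\rangle .$$
Its Lemma 5 amounts to $h_{ab}=0$ for $a\ne b$, and is obtained by treating random coefficients as constants. Its Lemma 7 amounts to $h_{aa}=1$, and is obtained by treating the oblique projector $P^a$ as orthogonal. These incorrect values still have unit row sums, which explains why the two errors cancel when all tasks coincide.

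## C FULL REHEARSAL MEMORY BUFFER

### C.1 Proof of Theorem 2

Here $n_k=ks$ and $n_{k,j}=s$ for all $j\le k$. Thus $\pi_{k,t}=\prod_{l=k+1}^tf(l)$, $A_{t,j}=\beta_{t,j}$ and $B_t=\Gamma_t$. Lemma 2 gives (7) and (8). □

## D BUFFERS THAT REUSE STORED SAMPLES

This appendix is not needed for Theorems 1 and 2. It shows that Lemma 1 also handles the other reading of the model.

Replace Assumption 1 by the following. Each round draws $s$ new independent samples, and $\mathcal M_t$ is a subset of $\hat{\mathcal D}_{t-1}$. The choices of subsets are independent of all features, and we condition on them. For a set $S$ of samples with ground truths $(v_a)_{a\in S}$, put
$$\Phi_i(S):=\frac1d\sum_{a\in S}\|v_a-w_i^*\|^2+\frac{\sum_{a,b\in S,\ a<b}\|v_a-v_b\|^2}{d(d-|S|-1)} .$$

**Lemma 3.** *If $d\ge n_t+2$ for all $t$, then $L_{t,i}=\mathbb E\|w_t-w_i^*\|^2$ satisfies*
$$L_{t,i}=\Big(1-\frac s{d-|\mathcal M_t|}\Big)\big(L_{t-1,i}-\Phi_i(\mathcal M_t)\big)+\Phi_i(\hat{\mathcal D}_t),\qquad L_{0,i}=\|w_i^*\|^2 .$$

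*Proof.* Suppose that a possibly random vector $w'$ fits a sample set $S$ with data $(X,y)$. The projection of $w'-w_i^*$ onto the column space of $X$ is then $XK^{-1}(y-X^\top w_i^*)$. By Lemma 1 with $w=z=w_i^*$, its mean squared norm is $\Phi_i(S)$. For empty $S$, both quantities are zero.

Let $Q$ and $\hat Q$ be the orthogonal projectors onto the orthogonal complements of the features of $\mathcal M_t$ and $\hat{\mathcal D}_t$, respectively. Put $g=w_{t-1}-w_i^*$. The vector $w_{t-1}$ fits $\mathcal M_t$, the vector $w_t$ fits $\hat{\mathcal D}_t$, and (1) gives $\hat Qw_t=\hat Qw_{t-1}$. Therefore
$$L_{t-1,i}=\Phi_i(\mathcal M_t)+\mathbb E[g^\top Qg],\qquad L_{t,i}=\Phi_i(\hat{\mathcal D}_t)+\mathbb E[g^\top\hat Qg].$$
Given the earlier rounds, $g$ and $Q$ are fixed. The range of $\hat Q$ is a subspace of codimension $s$ in the range of $Q$, and its law is invariant under orthogonal maps of the range of $Q$. Taking traces shows that the conditional mean of $\hat Q$ is $\big(1-\frac s{d-|\mathcal M_t|}\big)Q$. Substituting this into the two displayed identities proves the recursion. □
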